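# A SHARP THRESHOLD FOR THE INTEGRATED MEAN SQUARED ERROR OF UNIVARIATE POLYNOMIAL REGRESSION AND A RANDOM COPPERSMITH–RIVLIN INEQUALITY

Claude

*Autonomous unpublished manuscript*

This paper finds how many terms a power series regression can have before its integrated mean squared error (IMSE) departs from squared bias plus asymptotic variance. Suppose that there is one regressor, with a positive continuous density $f$ on $[-1,1]$, that the regression function is Lipschitz, and that the conditional variance is bounded away from zero and infinity. Then the uniform IMSE approximation of Hansen (2015, *Econometric Theory* 31, 337–361) holds for up to $(cn\log n)^{1/2}$ terms if $c<(3-4\log 2)\min\{f(-1),f(1)\}$, and fails if $c$ exceeds this constant. Under more smoothness, we find the threshold for densities that vanish like a common power at the endpoints, and its order for several regressors on a cube. The same thresholds govern averaging estimators. The main tool is the exact exponential growth rate of the moments of the largest univariate polynomial that is bounded by one on a random sample.

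## 1. INTRODUCTION

This paper studies the unconditional IMSE of ordinary series least squares, with no truncation or regularization. Let $K$ be the number of series terms and $\zeta$ the maximal length of the orthonormalized regressor vector. Hansen (2015, Thm. 2) approximates the IMSE by squared bias plus asymptotic variance, uniformly across models. He assumes $\zeta^2K^{1+\delta}/n\to0$, which for power series reads $K^{3+\delta}/n\to0$, and a small-ball condition that is uniform across models.

Related work has proceeded along two lines. Cohen, Davenport, and Leviatan (2013), Belloni, Chernozhukov, Chetverikov, and Kato (2015), and Chen and Christensen (2015) relaxed the growth condition of Newey (1997), so that $n$ need only exceed $\zeta^2$ by a logarithmic factor; see also Maran and Szepesvári (2026). For power series this permits $K^2$ up to order $n/\log n$. These results hold in probability or for truncated estimators, and do not bound the IMSE of least squares itself. Mourtada (2022) does obtain the leading term of the expected risk, under small-ball and fourth-moment conditions. Power series of growing degree, however, satisfy no small-ball condition with fixed constants (see Section 3).

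We prove Hansen's approximation for power series without a small-ball condition, and locate the point at which it fails. Assume that the conditional variance and the density on $[-1,1]^q$ are bounded above and away from zero, and that the regression function has $q$ continuous derivatives. For $q=1$, with a density continuous at $\pm1$, the threshold is
$$K^2=(3-4\log2)\min\{f(-1),f(1)\}\;n\log n .$$
For $q\ge2$ it has order $K^2\asymp n(\log n)^q$. The approximation thus remains valid when $\zeta^2/n$ diverges. For $q=1$ we also find the exponential rate of the IMSE above the threshold, for all $K=o(n)$. We do not identify the constant for $q\ge2$, nor the behavior exactly at the threshold.

The results extend to averaging estimators, uniformly in the weights. For sieves that do satisfy Hansen's small-ball condition, the same method reduces his growth condition to $\zeta^2/n\to0$.

The IMSE breaks down because of rare samples that are thin near the boundary. To measure their effect we prove a random-node version of the inequality of Coppersmith and Rivlin (1992) for polynomials bounded on a grid. The closest earlier results, by Rakhmanov (2007) and Adcock, Platte, and Shadrin (2019), concern deterministic nodes.

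## 2. A RANDOM COPPERSMITH–RIVLIN INEQUALITY

**Assumption 1.** The points $z_1,\dots,z_n$ are independent and identically distributed (iid) on $[-1,1]^q$ with density $f$. For some $a\ge0$:

1. The ratio $f(z)/\prod_{j=1}^q(1-z_{(j)}^2)^a$ is bounded away from zero and infinity on $(-1,1)^q$, where $z_{(j)}$ is the $j$th coordinate.
2. If $q=1$, the limits $f_\pm=\lim_{z\to\pm1}f(z)/(1-|z|)^a$ exist. We write $f_*=\min(f_-,f_+)$.

The leading case is $a=0$. For $m\ge1$, let $\mathcal P_m$ be the real polynomials of degree at most $m$ in each coordinate, and let $\|\cdot\|_\infty$ be the maximum norm on the cube. Define
$$B_{nm}=\sup\Big\{\|p\|_\infty:\ p\in\mathcal P_m,\ \max_{i\le n}|p(z_i)|\le1\Big\},$$
$$d=2a+2,\qquad T_{nm}=\left(m^{qd}/n\right)^{1/(q(d-1))}.$$
When $a=0$, $T_{nm}=m^2/n^{1/q}$. The Green function of $\mathbb C\setminus[1,\infty)$ with pole at zero is
$$G_0(u)=\log\left|\frac{1+\sqrt{1-u}}{1-\sqrt{1-u}}\right|.$$
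For $s>0$ and $q=1$ put
$$\gamma_s=\int_0^1u^a\left(1-e^{-sG_0(u)}\right)du,\qquad \kappa_s=\max_{b\ge0}\left\{sb-2^{-d/2}f_*\gamma_sb^d\right\}.\tag{1}$$
The constant $\kappa_s$ is positive and continuous in $s$.

**THEOREM 1.** *Let Assumption 1 hold, let $m=m_n$ satisfy $m^q/n\to0$, and fix $s>0$. If $q=1$, then*
$$\log\mathbb EB_{nm}^s=\kappa_sT_{nm}+o(T_{nm}+\log n).\tag{2}$$
*If $q\ge2$, there are positive constants $c_1,c_2$, depending only on $f$, such that*
$$c_1sT_{nm}-O(1)\le\log\mathbb EB_{nm}^s\le c_2sT_{nm}+o(\log n).\tag{3}$$

**Remark 1.** If $a=0$, then $\kappa_s=s^2/(2f_*\gamma_s)$. The substitution $t=\sqrt{1-u}$ gives
$$\gamma_2=8\int_0^1\frac{t^2}{(1+t)^2}\,dt=12-16\log2 .$$

**Remark 2.** For $n$ equally spaced points, Coppersmith and Rivlin (1992) showed that the corresponding maximum grows exponentially in $m^2/n$. For $q=1$, the scale $T_{nm}$ appears in Adcock et al. (2019, Cor. 3.2 and Rem. 3.4) for nodes placed at the quantiles of a Jacobi density.

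**Remark 3.** The constant $\kappa_2$ cannot be found from typical samples. Take $q=1$, $a=0$, and $\log n=O(T_{nm})$. Since $\gamma_s/s\to2$ as $s\downarrow0$, (2) and Markov's inequality give $\log B_{nm}^2\le(1+o_p(1))T_{nm}/(2f_*)$. The quantity $\log\mathbb EB_{nm}^2$ exceeds this bound by the factor $1/(3-4\log2)\approx4.4$.

## 3. MOMENT BOUNDS FOR THE DESIGN MATRIX

Let $(y_i,z_i)$ be iid, with $g(z)=\mathbb E(y_i\mid z_i=z)$. Model $m=1,\dots,M_n$ uses $K_m$ regressors $x_{mi}=x_m(z_i)$, where $1\le K_m<n$ and $Q_m=\mathbb Ex_{mi}x_{mi}'$ is nonsingular. Its least squares fit is $\widehat g_m(z)=x_m(z)'\widehat\beta_m$. The fit depends only on the span of the regressors, so we normalize $Q_m=I$. Write
$$\widehat Q_m=\frac1n\sum_{i=1}^nx_{mi}x_{mi}',\qquad\Lambda_{nm}=\|\widehat Q_m^{-1}\|_S,\qquad\zeta_m=\sup_z\|x_m(z)\|,$$
where $\|\cdot\|_S$ is the spectral norm. The Frobenius norm is $\|\cdot\|_F$. We consider two alternative settings.

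**Assumption 2** (power series). Assumption 1 holds. Either $x_m$ spans $\mathcal P_m$ for every $m$, or it spans the polynomials of total degree at most $m$ for every $m$.

**Assumption 3** (small ball). There are $\alpha>0$ and $\psi<\infty$ such that $\mathbb P(|\ell'x_{mi}|\le u)\le\psi u^\alpha$ for all $m$, all unit vectors $\ell$, and all $u\ge0$.

Assumption 3 is Hansen's Assumption 1.2, with $\psi$ enlarged to cover all $u$. It fails under Assumption 2, because $z_{(1)}^m$ divided by its $L^2(f)$ norm tends to zero almost surely. Under Assumption 2 we have $K_m\asymp m^q$.

**LEMMA 1.** *Let Assumption 2 hold and put $\Upsilon_{nm}=m^{qd}(\log2m)^q/n$. Then $\zeta_m^2\le Cm^{qd}$ and $\mathbb E\|x_{mi}\|^4\le Cn\Upsilon_{nm}$. For each $p\ge1$,*
$$\left(\mathbb E\|\widehat Q_m-I\|_F^{2p}\right)^{1/p}\le C_p\left(\Upsilon_{nm}+\Upsilon_{nm}^2\right).$$

The next lemma transfers Theorem 1 to the inverse design matrix. For $q=1$ it loses no power of $n$, which is essential for finding the threshold.

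**LEMMA 2.** *Let Assumption 2 hold, let $m^q/n\to0$, and fix $s>0$. If $q=1$, then*
$$\log\mathbb E\Lambda_{nm}^s=\kappa_{2s}T_{nm}+o(T_{nm}+\log n).$$
*If $q\ge2$, then $\log\mathbb E\Lambda_{nm}^s\le2c_2sT_{nm}+o(T_{nm}+\log n)$, and $\log\mathbb E\Lambda_{nm}\ge c_3T_{nm}-2\log n$ for large $n$, where $c_3>0$ depends only on $f$.*

For general sieves we use a version of Mourtada (2022, Thm. 4), for which we give a short proof.

**LEMMA 3.** *Under Assumption 3 there is $t_0=t_0(\alpha,\psi)$ such that $\mathbb P(\Lambda_{nm}\ge t)\le(t_0/t)^{\alpha n/8}$ whenever $t\ge t_0$ and $n\ge4K_m$.*

## 4. INTEGRATED MEAN SQUARED ERROR

The object of interest is
$$IMSE_n(m)=\mathbb E\int(\widehat g_m(z)-g(z))^2f(z)\,dz .$$
Put $e_i=y_i-g(z_i)$, $\sigma_i^2=\mathbb E(e_i^2\mid z_i)$, $\beta_m=\mathbb Ex_{mi}y_i$, $r_{mi}=g(z_i)-x_{mi}'\beta_m$, and $\phi_m^2=\mathbb Er_{mi}^2$. In our normalization, Hansen's two approximations are
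$$I_n(m)=\phi_m^2+v_m,\qquad I_n^*(m)=I_n(m)+n^{-1}\mathbb E\left(\|x_{mi}\|^2r_{mi}^2\right),$$
where $v_m=n^{-1}\mathbb E(\|x_{mi}\|^2\sigma_i^2)$. The conclusion of his Theorem 2 is that
$$\mathcal R_n=\max_{m\le M_n}\left\{\left|\frac{IMSE_n(m)}{I_n(m)}-1\right|+\left|\frac{IMSE_n(m)}{I_n^*(m)}-1\right|\right\}$$
tends to zero.

**Assumption 4.** $\mathbb Eg(z_i)^2<\infty$ and $0<\underline\sigma^2\le\sigma_i^2\le\overline\sigma^2<\infty$.

**Assumption 5.** $\phi_m^2=O(K_m^{-d})$.

For power series, Jackson's theorem gives Assumption 5 when $g$ has $\lceil q(a+1)\rceil$ continuous derivatives on the cube. For $q=1$ and $a=0$ it suffices that $g$ be Lipschitz, which is weaker than Hansen's Assumption 2.3.

We compare least squares with the infeasible estimator $\widetilde g_m=x_m'(\beta_m+\widehat S_m)$, where $\widehat S_m=n^{-1}\sum_ix_{mi}e_i$. Its IMSE is exactly $I_n(m)$. With $\Delta_{nm}=\mathbb E\int(\widehat g_m-\widetilde g_m)^2f$, we therefore have
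$$\left|IMSE_n(m)^{1/2}-I_n(m)^{1/2}\right|\le\Delta_{nm}^{1/2},\qquad0\le I_n^*(m)-I_n(m)\le\frac{\zeta_m^2\phi_m^2}n.\tag{4}$$

**LEMMA 4.** *Let Assumption 4 and either Assumption 2 or Assumption 3 hold. Put $\Lambda'=2\Lambda_{n-1,m}$. For every $t\ge1$,*
$$\Delta_{nm}\le\frac{\overline\sigma^2}n\mathbb E\operatorname{tr}\left(\widehat Q_m^{-1}(\widehat Q_m-I)^2\right)+\phi_m^2\left(\frac{t^2\zeta_m^2}n+\mathbb E[\Lambda';\Lambda'>t]\right).\tag{5}$$
*In addition,*
$$IMSE_n(m)\ge\underline\sigma^2\,\mathbb E\Lambda_{nm}/n.\tag{6}$$

The following is our main result.

**THEOREM 2.** *Under Assumptions 2, 4, and 5 there are constants $0<\underline\tau\le\overline\tau<\infty$, depending only on $f$, with the following properties.*

1. *If $\limsup T_{nM_n}/\log n<\underline\tau$, then $\mathcal R_n=O(n^{-c})$ for some $c>0$.*
2. *If $\limsup T_{nM_n}/\log n>\overline\tau$, then $\limsup\mathcal R_n=\infty$.*

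*For $q=1$ both statements hold with $\underline\tau=\overline\tau=\tau_*:=1/(d\kappa_2)$. In particular, for $q=1$ and $a=0$,*
$$\frac{T_{nM_n}}{\log n}=\frac{M_n^2}{n\log n},\qquad\tau_*=(3-4\log2)f_* .$$
*Part 1 holds without Assumption 5 if $K_{M_n}=O(n^{1/d-\epsilon})$ for some $\epsilon>0$.*

For the uniform density on $[-1,1]$, the threshold is $K^2\approx0.1137\,n\log n$. Here $\zeta_m=K_m$, so $\zeta_m^2/n$ may grow like $\log n$. The next theorem describes the IMSE beyond the threshold.

**THEOREM 3.** *Let Assumptions 2, 4, and 5 hold with $q=1$. If $m/n\to0$ and $\liminf T_{nm}/\log n>\tau_*$, then*
$$IMSE_n(m)=n^{-1}\exp\{(\kappa_2+o(1))T_{nm}\}.$$

Thus, under these assumptions with $a=0$ and $m^2/(n\log n)\to\tau>0$, the IMSE tends to zero if $\tau<2\tau_*$ and to infinity if $\tau>2\tau_*$.

In Hansen's own setting, Lemma 4 removes both the factor $K_m^{1+\delta}$ and the smoothness condition.

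**THEOREM 4.** *Under Assumptions 3 and 4, if $\max_{m\le M_n}\zeta_m^2/n\to0$, then $\mathcal R_n=O(\max_{m\le M_n}\zeta_m/\sqrt n)$.*

In the correctly specified homoskedastic case, this is essentially Mourtada (2022, Thm. 3).

## 5. AVERAGING ESTIMATORS

Now let the models be nested, as they are under Assumption 2. For $w$ in the unit simplex $\mathcal W_n\subset\mathbb R^{M_n}$, let $IMSE_n(w)$ be the IMSE of $\sum_mw_m\widehat g_m$. Define
$$I_n(w)=\sum_{m,\ell\le M_n}w_mw_\ell\left(\phi_{m\vee\ell}^2+v_{m\wedge\ell}\right),\qquad\mathcal R_n^{\rm av}=\sup_{w\in\mathcal W_n}\left|\frac{IMSE_n(w)}{I_n(w)}-1\right|.$$

**THEOREM 5.** *Theorem 2 holds with $\mathcal R_n^{\rm av}$ in place of $\mathcal R_n$, with the same thresholds. For nested models satisfying Assumptions 3 and 4, $\mathcal R_n^{\rm av}\to0$ provided that $\zeta_{M_n}^2\min\{M_n,(\log n)^2\}/n\to0$.*

The second statement contains Theorem 4 of Hansen (2015). It needs neither his smoothness conditions nor his requirement that every $\phi_m$ be positive.

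## 6. PROOFS

The letters $c,C$ denote positive constants independent of $n$ and $m$. We abbreviate $T=T_{nm}$, $B=B_{nm}$, and $\Lambda=\Lambda_{nm}$. We use the classical polynomial inequalities of Bernstein, Markov, and Chebyshev (Borwein and Erdélyi, 1995) and basic potential theory (Ransford, 1995).

We also use the Remez inequality of Brudnyi and Ganzburg (1973). For a cube $J\subset\mathbb R^q$ and a nonzero polynomial $v$ of total degree at most $k$, it gives
$$\big|\{z\in J:|v(z)|\le t\max\nolimits_J|v|\}\big|\le4q\,t^{1/k}|J|.\tag{7}$$

The Fejér polynomial, defined by $F_\nu(\cos\theta)=\left(\sin(\nu\theta/2)/(\nu\sin(\theta/2))\right)^2$, has degree $\nu-1$. On $[-1,1]$,
$$F_\nu(1)=1,\qquad0\le F_\nu(z)\le\min\left\{1,\frac2{\nu^2(1-z)}\right\}.\tag{8}$$
By Markov's derivative bound, $F_\nu(z)\ge1/2$ when $0\le1-z\le1/(2\nu^2)$.

Theorem 1 rests on three lemmas. The first is a sample compression argument in the sense of Floyd and Warmuth (1995).

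**LEMMA 5.** *Let $V$ be a normed space of functions of dimension $D$, and let $z_1,\dots,z_N$ be iid with $N\ge2D$. Suppose that every nonzero $v\in V$ satisfies $\mathbb P(v(z_1)=0)=0$ and $\mathbb P(|v(z_1)|\le t\|v\|)\le\epsilon$. Then*
$$\mathbb P\Big(\max_i|v(z_i)|\le t\|v\|\text{ for some }v\ne0\Big)\le(16\epsilon)^{N/2}.$$

**Proof.** We may assume $\epsilon\le1$. Almost surely $\{v:\max_i|v(z_i)|\le1\}$ is a bounded polytope. On the event in question it has a point, and hence a vertex, of norm at least $1/t$. Each vertex is the unique solution of $D$ equations $v(z_i)=\pm1$, and there are at most $4^N$ choices of indices and signs. Fix a choice and condition on those $D$ observations. If the solution has norm at least $1/t$, it satisfies the other $N-D$ constraints with probability at most $\epsilon^{N-D}\le\epsilon^{N/2}$. ∎

The second lemma combines a local expansion with the Remez inequality, in the spirit of Kovrijkine (2001). Write $z_i=\cos\theta_i$ coordinatewise. Under Assumption 1, the density of $\theta_i$ on $[0,\pi]^q$ is comparable to $\prod_j\sin^{d-1}\theta_{(j)}$.

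**LEMMA 6.** *Under Assumption 1 there is $C_1\ge e$ with the following property. Let $k\ge1$ be an integer, $\beta>0$, and $J\subset[0,\pi]^q$ a cube of side $\beta k/m$. With probability at least $1-\exp\{2k^q-n\mathbb P(\theta_1\in J)/2\}$, every $p\in\mathcal P_m$ satisfies*
$$\max_{\theta\in J}|p(\cos\theta)|\le C_1^k\Big(\max_i|p(z_i)|+\beta^k\|p\|_\infty\Big).$$

**Proof.** Let $V$ be the polynomials in $\theta$ of total degree less than $k$, so that $D\le k^q$. By concavity, the sine is at least half its maximum over any subinterval of $[0,\pi]$ on at least half of that subinterval. So the conditional density of $\theta_1$ given $\theta_1\in J$ is at most $C/|J|$. By (7), Lemma 5 applies to this conditional law, with the maximum norm on $J$, $\epsilon=1/64$, and $t=C_0^{-k}$ for a large constant $C_0$.

Given that $N$ observations fall in $J$, the statement
$$\max_J|v|\le C_0^k\max_{\theta_i\in J}|v(\theta_i)|\quad\text{for all }v\in V$$
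therefore fails with probability at most $4^D2^{-N}$; this bound is trivial when $N<2D$. Also $\mathbb E2^{-N}\le\exp\{-n\mathbb P(\theta_1\in J)/2\}$.

By Bernstein's inequality, the partial derivatives of $p(\cos\theta)$ of order $k$ are bounded by $m^k\|p\|_\infty$. Its Taylor polynomial $v\in V$ at a point of $J$ thus has error on $J$ at most $(q\beta k)^k\|p\|_\infty/k!\le(eq\beta)^k\|p\|_\infty$. The lemma follows with $C_1=2eqC_0$. ∎

The third lemma solves the extremal problem behind (1). It will show that the most likely way for a sample to admit a large polynomial is to be thin on one interval adjoining an endpoint. The function $\arg(1+t\Phi)$ in the proof is a device from the exponential representation of Aronszajn and Donoghue (1957).

**LEMMA 7.** *Let $E\subset[0,\infty)$ be a finite union of nondegenerate closed intervals, one of them unbounded. Let $G$ be the Green function of $\mathbb C\setminus E$ with pole $u_0\in[0,\infty)\setminus E$, set to zero on $E$. Then $\mu=\lim_{R\to\infty}\sqrt R\,G(-R)$ exists and is finite, and*
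$$\int_0^\infty u^a\left(1-e^{-sG(u)}\right)du\ge\gamma_s(\mu/2)^d .$$

**Proof.** The map $u\mapsto1/(u-u_0)$ sends $E\cup\{\infty\}$ to a finite union of compact intervals. Let $\omega$ be the pullback of the equilibrium measure of that union. Since $G(\infty)=0$, we have $G=\operatorname{Re}W$ on $\mathbb C\setminus[0,\infty)$, where
$$W(u)=\int\log(t-u)\,d\omega(t)-\log(u_0-u)$$
with principal logarithms. In the upper half-plane $\mathbb H$ both arguments lie in $(-\pi,0)$, so $\operatorname{Re}W>0$ and $|\operatorname{Im}W|<\pi$ there. On the negative axis $W$ is real.

In the variable $(-u)^{-1/2}$, $G$ is harmonic in a half-disc and vanishes on its diameter. Schwarz reflection gives, for some $\mu\ge0$,
$$W(u)=\mu(-u)^{-1/2}+O(|u|^{-1})\qquad(u\to\infty).\tag{9}$$

For $v>0$ put $t(v)=\cosh^{-2}(v/2)$. A direct calculation shows that $\{u\in(0,1):G_0(u)>v\}=(0,t(v))$. Hence
$$\gamma_s=\int_0^\infty se^{-sv}\int_0^{t(v)}u^a\,du\,dv.\tag{10}$$
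On the half-strip $\operatorname{Re}w>0$, $|\operatorname{Im}w|<\pi$, the function $\Phi(w)=\sinh^2(w/2)$ omits $(-\infty,0]$. Therefore
$$A_v(w)=\pi^{-1}\arg\left(1+t(v)\Phi(w)\right)$$
is harmonic there, lies in $(-1,1)$, and has the sign of $\operatorname{Im}w$.

Consider the upper part of the half-strip, $0<\operatorname{Im}w<\pi$. Apart from one point, the boundary value of $A_v$ is one on $\{\operatorname{Im}w=\pi,\ \operatorname{Re}w>v\}$ and zero elsewhere. The function $1-e^{-s\operatorname{Re}w}$ is superharmonic. The maximum principle for bounded functions thus gives
$$A_v(w)^+\le\frac{(\operatorname{Im}w)^+}\pi,\qquad\int_0^\infty se^{-sv}A_v(w)^+\,dv\le1-e^{-s\operatorname{Re}w}.\tag{11}$$
Both inequalities hold trivially when $\operatorname{Im}w\le0$.

For real $u$ let $\xi_v(u)=\liminf_{\epsilon\downarrow0}A_v(W(u+i\epsilon))^+$. Then $0\le\xi_v\le1$, and $\xi_v(u)=0$ for $u<0$ by (11). The bounded harmonic function $A_v\circ W$ on $\mathbb H$ is the Poisson integral of its boundary values. So $\pi RA_v(W(iR))\le\int\xi_v(u)\,du$ for all $R>0$. By (9), the left side tends to $t(v)\mu^2/4$.

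Thus $\xi_v$ has integral at least $t(v)\mu^2/4$. Since $0\le\xi_v\le1$ and $u^a$ is nondecreasing,
$$\int_0^\infty u^a\xi_v(u)\,du\ge\int_0^{t(v)\mu^2/4}u^a\,du=(\mu/2)^d\int_0^{t(v)}u^a\,du .$$
Finally, (11) and Fatou's lemma give $\int_0^\infty se^{-sv}\xi_v(u)\,dv\le1-e^{-sG(u)}$. Multiply by $u^a$, integrate, and use (10). ∎

**Proof of Theorem 1.** Note that $T/m=(m^q/n)^{1/(q(d-1))}\to0$ and $B\ge1$.

*Step 1: Tail bounds.* Take $\beta=1/(2C_1)$ and $1\le k\le m$. Cover $[0,\pi]^q$ by at most $Cm^q$ subcubes $J$ of side $\beta k/m$. Each has
$$n\mathbb P(\theta_1\in J)\ge cn(k/m)^{qd}=ck^q(k/T)^{q(d-1)}.$$
If the inequality of Lemma 6 holds on all of them, then $B\le2C_1^k$. Hence there is $C_2$ such that
$$\mathbb P(B>2C_1^k)\le Cm^q\exp\left\{-ck^q(k/T)^{q(d-1)}\right\}\qquad(C_2T\le k\le m).$$
At $k=m$ this bound is $Cm^qe^{-cn}$.

For the extreme tail, apply Lemma 5 and (7) to $\mathcal P_m$ on the whole cube. For a suitable $C_3\ge1$ and all $t\ge e^{C_3m}$,
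$$\mathbb P(B\ge t)\le\left(Ct^{-1/(qm)}\right)^{n/2}\le t^{-n/(4qm)}.$$
As $m=o(n)$, the last two bounds give $\mathbb E[B^s;B>2C_1^m]\to0$. For any integers $k_0\ge C_2T$, it follows that
$$\mathbb E[B^s;B>2C_1^{k_0}]\le o(1)+Cm^q\sum_{k\ge k_0}C_1^{sk}\exp\left\{-ck^q(k/T)^{q(d-1)}\right\}.$$
The right side tends to zero in each of the following cases, where $\epsilon>0$ is arbitrary:

- $q\ge2$ and $k_0=\lceil C_2T+\epsilon\log n\rceil$;
- $q=1$, $T=o(\log n)$, and $k_0=\lceil\epsilon\log n\rceil$;
- $q=1$, $\log n=O(T)$, and $k_0=\lceil CT\rceil$ with $C$ large.

The first case proves the upper bound in (3). The second proves (2) when $T=o(\log n)$. By passing to subsequences, it remains to prove (2) when $\log n=O(T)$. The third case then supplies a constant $A>0$ such that
$$\mathbb E[B^s;B>e^{AT}]\to0.\tag{12}$$

*Step 2: The lower bound in (3).* Let $k=\lfloor c_1T\rfloor$; we may assume $k\ge1$. Put $\nu=\lfloor m/((q+1)k)\rfloor$, which diverges, and $U=[1-H/\nu^2,1]^q$ for a constant $H\ge1$. The expected number of observations in $U$ is at most $C_Hk^q(k/T)^{q(d-1)}$. This is at most $k^q/2$ if $c_1$ is small in terms of $H$. So with probability at least $1/2$, some $v\in\mathcal P_k$ with $\max_U|v|=1$ vanishes at every observation in $U$. Set
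$$p(z)=v(z)\prod_{j=1}^qF_\nu(z_{(j)})^{(q+1)k}\in\mathcal P_m .$$

For $z\notin U$, let $t=\nu^2\max_j(1-z_{(j)})/H>1$. Chebyshev's growth bound in each coordinate and (8) give
$$|p(z)|\le(4t)^{qk}(2/(Ht))^{(q+1)k}\le(C/H^{q+1})^k.$$
The same growth bound shows that $|v|\ge(8H)^{-qk}$ somewhere in $[1-1/(2\nu^2),1]^q$. So $\|p\|_\infty\ge(c/H^q)^k$. Here $c$ and $C$ depend only on $q$. For $H$ large we obtain $\mathbb P(B\ge e^k)\ge1/2$, which completes the proof of (3).

From now on $q=1$ and $\log n=O(T)$.

*Step 3: The lower bound in (2).* By reflection we may assume $f_*=f_+$. Define $B^+_{nm}\le B$ as $B$ is defined, with $|p(1)|$ in place of $\|p\|_\infty$. Fix $b>0$ and put $h=b^2T^2/(2m^2)\to0$. Let $G(\cdot,\cdot)$ be the Green function of the complement of $E=[-1,1-h]$ in the Riemann sphere. We adapt the argument used by Christiansen, Simon, and Zinchenko (2017) to bound Chebyshev norms.

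By the alternation theorem (their Theorem 1.1), there is a polynomial $p$ of degree $m$, bounded by one on $E\cup\{z_1,\dots,z_n\}$, that takes the values $\pm1$ alternately at points $t_0<\dots<t_m$ of this set. Almost surely $t_m<1$. For $0<\theta<\pi$, the polynomial $p_\theta=2(p-\cos\theta)$ has one zero in each interval $(t_{j-1},t_j)$.

The function $G(1,\cdot)$ vanishes on $E$ and increases on $[1-h,1)$. Its sum over the zeros of $p_\theta$ is therefore at most $\sum_jG(1,t_j)\le\sum_iG(1,z_i)$. Let $\omega_1$ be harmonic measure on $E$ seen from $1$. The Poisson–Jensen formula gives
$$\log|p_\theta(1)|\ge mG(1,\infty)-\sum_iG(1,z_i)+\int\log|p_\theta|\,d\omega_1 .$$
For real $t$, the average of $\log|2(t-\cos\theta)|$ over $\theta\in(0,\pi)$ is zero if $|t|\le1$, and at most $\log(2|t|)$ otherwise. Averaging over $\theta$ thus yields
$$\log(2B^+_{nm})\ge mG(1,\infty)-\sum_iG(1,z_i).$$

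By conformal invariance, $G(1,z)=G_0\big((2-h)(1-z)/(h(1+z))\big)$. Hence
$$mG(1,\infty)\sim m\sqrt{2h}=bT,\qquad n\,\mathbb E\left(1-e^{-sG(1,z_1)}\right)\sim nf_*\gamma_sh^{d/2}=2^{-d/2}f_*\gamma_sb^dT.$$
Using independence and the maximizing $b$ in (1), we obtain
$$\log\mathbb E(B_{nm}^+)^s\ge(\kappa_s-o(1))T.\tag{13}$$

*Step 4: Reduction of the upper bound to an endpoint.* Fix $\eta\in(0,1)$ and now put $h=T^2/m^2$. Take $k=\lceil\eta T/(2\log C_1)\rceil$, and fix $\beta>0$ so small that $\beta^ke^{AT}\le1$. For an integer $L\ge1$ and large $n$, cover $\{\theta:|\cos\theta|\le1-Lh\}$ by at most $m$ of its subintervals $J$ of length $\beta k/m$. Since $\sin^2\theta\ge Lh$ on this set, $n\mathbb P(\theta_1\in J)\ge c\beta kL^{(d-1)/2}$.

Fix $L$ so large that the inequality of Lemma 6 holds on all these intervals with probability at least $1-e^{-sAT}$. By (12), we may discard an event contributing $O(1)$ to $\mathbb EB^s$, and assume both these inequalities and $B\le e^{AT}$. A polynomial $p$ attaining $B$ then satisfies
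$$|p(z)|\le2C_1^k\le e^{\eta T}\qquad(|z|\le1-Lh).\tag{14}$$

It remains to consider samples with $B>e^{\eta T}$. For these, $|p(z^*)|=B$ at a point with $|z^*|>1-Lh$. We treat $z^*>0$; the other case is symmetric. All zeros of $p$ are real. Otherwise $p$ has a positive quadratic factor, and subtracting a small multiple of $(z-z^*)^2$ from that factor would reduce $\max_i|p(z_i)|$ without changing $p(z^*)$.

Set $R=2/h-L$ and
$$z(u)=1-\frac{hu}{1+u/R},\qquad P(u)=p(z(u)).$$
This Möbius map sends $[0,\infty]$ onto $[-1+Lh,1]$. The only pole of $P$ is at $-R$, and has order at most $m$. By (14), $|P|\le e^{\eta T}$ on $[2L,\infty]$, and $|P(u^*)|=B$ for some $u^*\in[0,2L]$.

Define $u_i$ by $z(u_i)=z_i$. Since $nh^{d/2}=T$, the density of $u_i$ on $[0,2L]$ is, uniformly,
$$(1+o(1))(T/n)f_+u^a.\tag{15}$$
In the remaining steps $C$ may depend on $s$, $\eta$, and $L$, but not on the parameters $\delta$ and $\rho$ introduced below.

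*Step 5: A small sublevel set.* Let $\delta<1/4$ be the reciprocal of an integer, and divide $[0,2L]$ into closed cells of length $\delta$. Let $X$ be the union of the cells on which $\max|P|>e^{\eta T}$, so that $u^*\in X$. Put $\mathcal D=\{u\in X:|P(u)|\le1\}$. We claim that
$$|\mathcal D|\le C\sqrt\delta.\tag{16}$$

Bernstein's growth bound, $|p(z)|\le B\exp(Cm|z-1|^{1/2})$ for complex $z$, gives $|P|\le Be^{CT}$ on the disc $|u-u^*|\le8L$. By Jensen's formula, $P$ has $N\le CT$ zeros $\xi_1,\dots,\xi_N$ in $|u-u^*|\le4L$. Write $P(u)=\widetilde P(u)\prod_j(u-\xi_j)$. On the larger disc, the maximum principle gives
$$|\widetilde P|\le Be^{CT}(4L)^{-N}\le e^{CT}|\widetilde P(u^*)|.$$
Thus $CT+\log|\widetilde P(u^*)/\widetilde P|$ is nonnegative and harmonic in $|u-u^*|<4L$. By Harnack's inequality, $\log|\widetilde P|$ has Lipschitz constant at most $CT$ on $[0,2L]$.

Compare $u\in\mathcal D$ with a point in the same cell at which $|P|>e^{\eta T}$. This gives
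$$\eta T\le CT\delta+\sum_j\log\left(1+\frac\delta{|u-\xi_j|}\right)\le CT\delta+\sum_j\left(\frac\delta{|u-\xi_j|}\right)^{1/2}.$$
Integration over $\mathcal D$ proves (16).

*Step 6: Observations force zeros.* Fix $\rho\in(0,1/2)$, and then fix $\delta\le\rho$ so small that (16) gives $|\mathcal D|\le\rho^4$. Define the bins
$$\mathcal B_j=[\,j\rho/T,\ (j+1-\rho)\rho/T\,],\qquad j=0,1,\dots,$$
and let $\iota_j$ indicate that $\mathcal B_j$ contains some $u_i$.

Let $J\subset X$ be a closed interval with $N(J)$ zeros of $P$ in its interior. As $p$ is nonconstant with real zeros, every local minimum of $|P|$ in $(0,2L)$ is a zero. So $\mathcal D\cap J$ has at most $N(J)+2$ components. A component of length $l$ meets at most $1+lT/\rho^2$ bins, and every observation in $J$ lies in $\mathcal D$. Hence
$$\sum_{\mathcal B_j\subset J}\iota_j\le N(J)+2+|\mathcal D\cap J|\,T/\rho^2.\tag{17}$$

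The set $E=\{u\ge0:\operatorname{dist}(u,X)\ge\delta^2\}$ is of the type in Lemma 7, and $|P|\le e^{\eta T}$ on $E$. Let $G(\cdot,\cdot)$ now be the Green function of $\mathbb C\setminus E$. By the maximum principle,
$$\log B\le\eta T+mG(u^*,-R)-\sum_{\xi\in X:\,P(\xi)=0}G(u^*,\xi).\tag{18}$$

There are finitely many possible sets $X$. We can therefore split the cells into equal closed subintervals, independently of $n$, so that the following hold for every $X$ and all subintervals $J,J'\subset X$:

- $\min(G,1/\rho)$ oscillates by at most $\rho$ on $J\times J'$, by uniform continuity;
- $\max_JG(\cdot,-R)\le(1+\rho)\min_JG(\cdot,-R)$ for all $R\ge1$, by Harnack's inequality.

Let $J_0\subset X$ be a subinterval containing $u^*$, with midpoint $u_0$, and put $\chi_J=\min_{J_0\times J}\min(G,1/\rho)$. Let $\mu$ be the limit in Lemma 7 for $E$ and $u_0$, and put $b=\mu/\sqrt2$. Since $m/\sqrt R\sim T/\sqrt2$, (17) and (18) yield
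$$\log B\le\big(\eta+\rho+(1+\rho)b+o(1)\big)T-Y,\qquad Y=\sum_{J\subset X}\chi_J\sum_{\mathcal B_j\subset J}\iota_j.\tag{19}$$
The pair $(X,J_0)$ ranges over a finite set independent of $n$, so the $o(1)$ term can be taken to be deterministic.

*Step 7: Taking expectations.* Fix a deterministic pair $(X,J_0)$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, the mean of a product of nonnegative nonincreasing functions of distinct counts is at most the product of the means. Thus
$$-\log\mathbb Ee^{-sY}\ge\sum_{J\subset X}\left(1-e^{-s\chi_J}\right)\sum_{\mathcal B_j\subset J}\mathbb E\iota_j .$$
By (15), $n\mathbb P(u_1\in\mathcal B_j)\le C\rho$, and so $\mathbb E\iota_j\ge(1-C\rho)n\mathbb P(u_1\in\mathcal B_j)$. As $T\to\infty$, (15) also gives
$$\sum_{\mathcal B_j\subset J}n\mathbb P(u_1\in\mathcal B_j)=T\left((1-\rho)f_+\int_Ju^a\,du+o(1)\right).$$

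For $u\in J$ we have $e^{-s\chi_J}\le e^{-sG(u_0,u)}+C\rho$. The set $[0,\infty)\setminus(E\cup X)$ lies in $[0,2L+1]$ and has measure at most $4L\delta\le C\rho$. Consequently, by Lemma 7,
$$-T^{-1}\log\mathbb Ee^{-sY}\ge f_+\int_0^\infty u^a\left(1-e^{-sG(u_0,u)}\right)du-C\rho-o(1)\ge2^{-d/2}f_*\gamma_sb^d-C\rho-o(1).$$
Insert this in (19), and sum over the pairs $(X,J_0)$ and the two endpoints. The result is
$$\limsup T^{-1}\log\mathbb EB^s\le s\eta+C\rho+\max_{b\ge0}\left\{s(1+\rho)b-2^{-d/2}f_*\gamma_sb^d\right\}.$$
Letting $\rho\downarrow0$ and then $\eta\downarrow0$ proves (2). ∎

**Proof of Lemma 1.** The quantity $\|x_m(z)\|^2$ is the maximum of $p(z)^2/\int p^2f$ over nonzero $p$ in the span of $x_m$. Up to a constant, it is therefore bounded by its value for $\mathcal P_m$ and the product Jacobi weight. The orthonormal polynomial of degree $k$ for the weight $(1-z^2)^a$ is bounded at $\cos\theta$ by $C(\sin\theta+1/(k+1))^{-a-1/2}$ (Szegő, 1975, Thm. 7.32.2). Hence
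$$\|x_m(\cos\theta)\|^2\le C\prod_{j=1}^qm\left(\sin\theta_{(j)}+1/m\right)^{1-d}.$$
This gives $\zeta_m^2\le Cm^{qd}$ and
$$\mathbb E\|x_{mi}\|^4\le C\left(m^2\int_0^\pi(\sin\theta+1/m)^{1-d}\,d\theta\right)^q\le Cn\Upsilon_{nm}.$$

For independent centered variables $\xi_i$ in a Hilbert space, Theorem 1 of Hansen (2015) bounds $\mathbb E\|\sum\xi_i\|^{2p}$ by $C_p\{(\sum\mathbb E\|\xi_i\|^2)^p+\sum\mathbb E\|\xi_i\|^{2p}\}$. With $\xi_i=(x_{mi}x_{mi}'-I)/n$, this is at most $C_p\{\Upsilon_{nm}^p+(\zeta_m^2/n)^{2p-2}\Upsilon_{nm}\}$. Since $\zeta_m^2/n\le C\Upsilon_{nm}$, the last claim follows. ∎

**Proof of Lemma 2.** Put $\mathcal L=T+\log n$. Since $m^{qd}/n=T^{q(d-1)}$, both $\zeta_m^2/n$ and $\Upsilon_{nm}$ are at most $e^{o(\mathcal L)}$. The quantity $\Lambda$ is the maximum of $\int p^2f\big/\big(n^{-1}\sum_ip(z_i)^2\big)$ over nonzero $p$ in the span of $x_m$. In particular $1\le\Lambda\le nB^2$.

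*Upper bounds.* Let $\mathcal A=\{z:\|x_m(z)\|^2\le n/\mathcal L^2\}$ and $\widetilde Q=n^{-1}\sum_ix_{mi}x_{mi}'1(z_i\in\mathcal A)$. For independent centered symmetric $K\times K$ matrices with $\|\xi_i\|_S\le b$ and $\|\sum\mathbb E\xi_i^2\|_S\le v$, Tropp (2012, Thm. 1.4) gives
$$\mathbb P\Big(\big\|\textstyle\sum\xi_i\big\|_S\ge t\Big)\le2K\exp\{-t^2/(2v+2bt/3)\}.$$
We may take $b=v=\mathcal L^{-2}$. So $\|\widetilde Q-\mathbb E\widetilde Q\|_S\le1/2$ outside an event of probability at most $2ne^{-c\mathcal L^2}$. By the Cauchy–Schwarz inequality and Theorem 1, that event contributes $o(1)$ to $\mathbb E\Lambda^s$.

Off that event, take $p$ in the span with $\int p^2f=1$. Splitting the integral over $\mathcal A$ and its complement gives
$$1\le\frac1n\sum_ip(z_i)^2+\frac12+\mathbb P(z_1\notin\mathcal A)\,B^2\sum_ip(z_i)^2 .$$
By Lemma 1 and Markov's inequality, $n\mathbb P(z_1\notin\mathcal A)\le C\mathcal L^4\Upsilon_{nm}$. Thus $\Lambda\le e^{o(\mathcal L)}B^2$, and Theorem 1 gives both upper bounds.

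*Lower bound for $q\ge2$.* The claim is trivial if $m<q$. Otherwise the span contains $\mathcal P_{m'}$ with $m'=\lfloor m/q\rfloor$, so $\Lambda\ge B_{nm'}^2/\zeta_m^2$. Now use (3), $T_{nm'}\ge cT$, and $\zeta_m^2\le ne^{o(\mathcal L)}$.

*Lower bound for $q=1$.* Since $\Lambda\ge1$, we may assume $\log n=O(T)$, and also $f_*=f_+$. Let $\nu=\lceil m/\log n\rceil$, $j=\lceil d\rceil$, and $m'=m-j\nu\sim m$. If $p$ attains $B^+_{nm'}$, then $pF_\nu^j\in\mathcal P_m$. This polynomial shows that
$$\Lambda\ge\frac{n(B_{nm'}^+)^2}{\zeta_m^2Z},\qquad Z=\sum_iF_\nu(z_i)^{2j}.$$
By (8), $\mathbb EZ\le Cn\nu^{-d}\le\mathcal L^d$ for large $n$. The summands of $Z$ are independent and lie in $[0,1]$, so $\mathbb Ee^Z\le e^{2\mathbb EZ}$ and $\mathbb P(Z>3\mathcal L^d)\le e^{-\mathcal L^d}$. By the Cauchy–Schwarz inequality and Theorem 1, this event contributes $o(1)$ to $\mathbb E(B^+_{nm'})^{2s}$. The result now follows from (13). ∎

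**Proof of Lemma 3.** If $\Lambda\ge t$, some unit vector $\ell$ satisfies $|\ell'x_{mi}|\le(2/t)^{1/2}$ for at least $N=\lceil n/2\rceil$ indices. Apply Lemma 5 to each of the at most $2^n$ index sets of size $N$, with $V=\{\ell'x_m\}$ normed by $\|\ell\|$. Put $t_0=2(256\psi)^{2/\alpha}$. For $t\ge t_0$, the probability is at most $2^n(16\psi(2/t)^{\alpha/2})^{n/4}=(t_0/t)^{\alpha n/8}$. ∎

**Proof of Lemma 4.** Let $\widehat b_m=n^{-1}\sum_ix_{mi}r_{mi}$, so that $\widehat\beta_m-\beta_m=\widehat Q_m^{-1}(\widehat S_m+\widehat b_m)$. Given the $z_i$, the vector $\widehat S_m$ is centered, with covariance between $\underline\sigma^2\widehat Q_m/n$ and $\overline\sigma^2\widehat Q_m/n$. Hence $IMSE_n(m)\ge\underline\sigma^2\mathbb E\operatorname{tr}\widehat Q_m^{-1}/n$, which implies (6). Also
$$\Delta_{nm}=\mathbb E\|(\widehat Q_m^{-1}-I)\widehat S_m\|^2+\mathbb E\|\widehat Q_m^{-1}\widehat b_m\|^2,$$
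and the first term is at most the first term of (5).

Since $\mathbb Ex_{mi}r_{mi}=0$, the event $\Lambda\le t$ contributes at most $t^2\mathbb E\|\widehat b_m\|^2\le t^2\zeta_m^2\phi_m^2/n$ to the second term. Projection does not increase the sample norm, so
$$\|\widehat Q_m^{-1}\widehat b_m\|^2\le\Lambda\,\widehat b_m'\widehat Q_m^{-1}\widehat b_m\le\Lambda\,n^{-1}\sum_ir_{mi}^2.$$
By exchangeability, the event $\Lambda>t$ thus contributes at most $\mathbb E[\Lambda r_{mn}^2;\Lambda>t]$. Finally, $\Lambda\le\Lambda'$, and $\Lambda'$ is independent of $z_n$. ∎

**Proof of Theorem 2.** Put $\kappa=\kappa_2$ if $q=1$ and $\kappa=2c_2$ if $q\ge2$, and let $\underline\tau=1/(d\kappa)$. The trace in (5) is at most $\Lambda\|\widehat Q_m-I\|_F^2$. Apply Hölder's inequality with exponent $s>1$ on $\Lambda$, use Lemmas 1 and 2, and let $s\downarrow1$. Whenever $m^q/n\to0$, this gives
$$\mathbb E\operatorname{tr}\left(\widehat Q_m^{-1}(\widehat Q_m-I)^2\right)\le(\Upsilon_{nm}+\Upsilon_{nm}^2)\,e^{\kappa T+o(T+\log n)}.\tag{20}$$
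Since $T_{n-1,m}\sim T$, the upper bounds of Lemma 2 also apply to $\Lambda'$.

*Part 1.* Let
$$\epsilon_n^2=\max_{m\le M_n}\frac{\Delta_{nm}+\zeta_m^2\phi_m^2/n}{I_n(m)}.\tag{21}$$
By (4), it suffices to show that $\limsup\log\epsilon_n/\log n<0$. Let $m=m_n$ attain the maximum. Pass to a subsequence that realizes the upper limit and along which $T/\log n\to\tau<\underline\tau$ and $\log K_m/\log n\to\lambda\le1/d$. Recall that $I_n(m)\ge\phi_m^2+\underline\sigma^2K_m/n$.

Suppose first that $\lambda<1/d$. Then $T\to0$, and $\Upsilon_{nm}\le n^{-\epsilon}$ eventually for some $\epsilon>0$. Take $t=n^{\epsilon/3}$ in (5), and use (20) and $\mathbb E[\Lambda';\Lambda'>t]\le\mathbb E\Lambda'^2/t$. The numerator in (21) is at most $n^{-1-\epsilon+o(1)}+\phi_m^2n^{-\epsilon/3+o(1)}$. So $\epsilon_n^2\le n^{-\epsilon/3+o(1)}$. Assumption 5 was not used, which proves the last sentence of the theorem.

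Suppose next that $\lambda=1/d$. Then $\Upsilon_{nm}\le n^{o(1)}$, and $\phi_m^2\le n^{-1+o(1)}$ by Assumption 5. With $t=1$ in (5), the numerator in (21) is at most $n^{\kappa\tau-1+o(1)}$. So $\epsilon_n^2\le n^{\kappa\tau-1/d+o(1)}$, and $\kappa\tau<1/d$.

*Part 2.* Let $\overline\tau=\tau_*$ if $q=1$ and $\overline\tau=\max(\underline\tau,3/c_3)$ otherwise. Choose $\tau$ strictly between $\overline\tau$ and $\limsup T_{nM_n}/\log n$. Let $m$ be the largest integer with $T_{nm}\le\tau\log n$. Then $m\le M_n$ infinitely often, $T\sim\tau\log n$, and $I_n(m)=n^{1/d-1+o(1)}$.

By (6) and Lemma 2, $IMSE_n(m)/I_n(m)$ is at least $n^{\kappa_2\tau-1/d-o(1)}$ if $q=1$, and at least $n^{c_3\tau-2-1/d-o(1)}$ if $q\ge2$. Both bounds diverge.

For $q=1$ and $a=0$, Remark 1 gives $\tau_*=f_*\gamma_2/4=(3-4\log2)f_*$. ∎

**Proof of Theorem 3.** Here $\log n=O(T)$. The lower bound follows from (6) and Lemma 2.

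For the upper bound, $m^d\ge n$ eventually, so $\phi_m^2\le C/n$. Then (20) and (5) with $t=1$ give $n\Delta_{nm}\le e^{(\kappa_2+o(1))T}$. Moreover $nI_n(m)\le Cm$, and
$$\log m=d^{-1}\log n+O(\log T)\le(\kappa_2+o(1))T.$$
Now apply (4). ∎

**Proof of Theorem 4.** Since $1\le K_m\le\zeta_m^2=o(n)$, Lemma 3 applies to all $m\le M_n$ when $n$ is large. For a sufficiently large constant $t$, it gives $\mathbb E[\Lambda';\Lambda'>t]\le Ce^{-cn}\le C\zeta_m^2/n$. Separating the eigenvalues of $\widehat Q_m$ below $1/t$ from the others, we have
$$\operatorname{tr}\left(\widehat Q_m^{-1}(\widehat Q_m-I)^2\right)\le t\|\widehat Q_m-I\|_F^2+K_m\Lambda'1(\Lambda'>t).$$
Also $\mathbb E\|\widehat Q_m-I\|_F^2\le\zeta_m^2K_m/n$. By (5), the quantity in (21) satisfies $\epsilon_n^2\le C\max_m\zeta_m^2/n$. The theorem follows from (4). ∎

**Proof of Theorem 5.** The simplex contains the individual models, so the negative statement follows from the proof of Theorem 2.

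For the positive statements, choose nested orthonormal bases. Since $\mathbb E\widehat S_m=0$, we have $\mathbb E\int(\widetilde g_m-g)(\widetilde g_\ell-g)f=\phi_\ell^2+v_m$ for $m\le\ell$. Thus $\sum_mw_m\widetilde g_m$ has IMSE exactly $I_n(w)$. With $\epsilon_n$ as in (21), the triangle inequality gives
$$\left|IMSE_n(w)^{1/2}-I_n(w)^{1/2}\right|\le\epsilon_n\sum_mw_mI_n(m)^{1/2}.$$
In view of the bounds on $\epsilon_n$ in the proofs of Theorems 2 and 4, it suffices to show that
$$\sum_mw_mI_n(m)^{1/2}\le C\min\left\{M_n^{1/2},\log n\right\}I_n(w)^{1/2}.\tag{22}$$

The bound with $M_n^{1/2}$ follows from $I_n(w)\ge\sum_mw_m^2I_n(m)$ and the Cauchy–Schwarz inequality.

For the other bound put $V_m=\sum_{\ell\le m}w_\ell$. The sequence $\phi_m$ is nonincreasing and bounded, so $V_m\phi_m\le I_n(w)^{1/2}$. Since $I_n(w)\ge\underline\sigma^2/n$,
$$\sum_mw_m\phi_m\le\int_0^1\min\left\{C,\frac{I_n(w)^{1/2}}u\right\}du\le\frac Cn+I_n(w)^{1/2}\log n\le CI_n(w)^{1/2}\log n .$$
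The sequence $v_m$ is nondecreasing and at most $\overline\sigma^2$. The same argument, with $\sum_{\ell\ge m}w_\ell$ in place of $V_m$, bounds $\sum_mw_mv_m^{1/2}$. This proves (22). ∎

## REFERENCES

Adcock, B., R.B. Platte, & A. Shadrin (2019) Optimal sampling rates for approximating analytic functions from pointwise samples. *IMA Journal of Numerical Analysis* 39, 1360–1390.

Aronszajn, N. & W.F. Donoghue (1957) On exponential representations of analytic functions in the upper half-plane with positive imaginary part. *Journal d'Analyse Mathématique* 5, 321–388.

Belloni, A., V. Chernozhukov, D. Chetverikov, & K. Kato (2015) Some new asymptotic theory for least squares series: Pointwise and uniform results. *Journal of Econometrics* 186, 345–366.

Borwein, P. & T. Erdélyi (1995) *Polynomials and Polynomial Inequalities*. Springer.

Brudnyi, Yu.A. & M.I. Ganzburg (1973) On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR–Izvestiya* 7, 345–356.

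Chen, X. & T.M. Christensen (2015) Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *Journal of Econometrics* 188, 447–465.

Christiansen, J.S., B. Simon, & M. Zinchenko (2017) Asymptotics of Chebyshev polynomials, I: Subsets of $\mathbb R$. *Inventiones Mathematicae* 208, 217–245.

Cohen, A., M.A. Davenport, & D. Leviatan (2013) On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics* 13, 819–834.

Coppersmith, D. & T.J. Rivlin (1992) The growth of polynomials bounded at equally spaced points. *SIAM Journal on Mathematical Analysis* 23, 970–983.

Floyd, S. & M. Warmuth (1995) Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning* 21, 269–304.

Hansen, B.E. (2015) The integrated mean squared error of series regression and a Rosenthal Hilbert-space inequality. *Econometric Theory* 31, 337–361.

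Joag-Dev, K. & F. Proschan (1983) Negative association of random variables with applications. *Annals of Statistics* 11, 286–295.

Kovrijkine, O. (2001) Some results related to the Logvinenko–Sereda theorem. *Proceedings of the American Mathematical Society* 129, 3037–3047.

Maran, D. & C. Szepesvári (2026) Beyond least squares: Uniform approximation and the hidden cost of misspecification. arXiv:2612.22499.

Mourtada, J. (2022) Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics* 50, 2157–2178.

Newey, W.K. (1997) Convergence rates and asymptotic normality for series estimators. *Journal of Econometrics* 79, 147–168.

Rakhmanov, E.A. (2007) Bounds for polynomials with a unit discrete norm. *Annals of Mathematics* 165, 55–88.

Ransford, T. (1995) *Potential Theory in the Complex Plane*. Cambridge University Press.

Szegő, G. (1975) *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

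Tropp, J.A. (2012) User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.
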